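# Stochastic Approximation of Smooth Non-convex Functions: No Estimator Beats the $O(1/T^{2/3})$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth and nonnegative losses, stochastic approximation (SA) attains dimension-free rates of $O(1/T)$ or faster when the expected loss is convex. Without convexity, the best known dimension-free rate for the squared gradient norm is $O(1/T^{2/3})$. Existing lower bounds of this order count gradient queries, so they leave open whether a method that reuses its $T$ samples could reach $O(1/T)$. In this paper, we prove that no method can. Let $L$ be the smoothness constant, $F_0$ the initial risk, and $\Delta$ the initial excess risk. First, we show that the dimension-free sample complexity of finding an $\epsilon$-stationary point is $\Theta(LF_0/\epsilon^2+L^{3/2}F_0^{1/2}\Delta/\epsilon^3)$. The lower bound applies to every estimator, even one that sees the sampled functions in full and has unlimited computing power. Thus, one-pass SA with variance reduction is statistically optimal up to a constant factor. Second, we show that $\Omega(1/\epsilon^3)$ samples remain necessary when the minimal risk is zero.

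## 1 Introduction

Many learning problems take the form
$$\min_{\mathbf w\in\mathbb R^d}\ F(\mathbf w)=\mathrm E_{f\sim\mathbb P}[f(\mathbf w)],$$
where $\mathbb P$ is unknown and we receive $T$ independent samples from it. Stochastic approximation (SA) uses each sample for one update and then discards it. Sample average approximation (SAA) keeps all the samples and optimizes their average.

Zhang and Zhou (2019) studied this problem for nonnegative, smooth functions $f$. They did not require $f$ to be convex, but they required $F$ to be strongly convex. They showed that SA converges faster than $O(1/T)$ when the minimal risk $F_*$ is small, and linearly when $F_*=0$. Unlike the corresponding general guarantees for SAA (Zhang et al., 2017), their bounds do not involve the dimension.

How much of this survives when $F$ is not convex? The standard goal is then an *$\epsilon$-stationary point*, that is, a point with $\|\nabla F(\mathbf w)\|\le\epsilon$. Estimating one gradient takes $O(1/\epsilon^2)$ samples. The best known dimension-free methods for finding a stationary point take $O(1/\epsilon^3)$ samples, and they use each sample once (Fang et al., 2018; Zhou et al., 2018).

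Arjevani et al. (2023) proved that $\Omega(1/\epsilon^3)$ *gradient queries* are necessary. That result does not limit what can be done with a fixed data set. Multiple passes, cross-validation, or an exhaustive search might still succeed with $O(1/\epsilon^2)$ samples. For convex problems, sample complexity and query complexity are known to differ (Foster et al., 2019). For non-convex problems, to the best of our knowledge, the dimension-free sample complexity was only known to lie between $1/\epsilon^2$ and $1/\epsilon^3$.

This paper closes the gap.

- First, we prove that every estimator needs $\Omega(L^{3/2}F_0^{1/2}\Delta/\epsilon^3)$ samples, even when each sampled function is nonnegative, smooth and Lipschitz. Together with a standard upper bound, this determines the sample complexity up to an absolute constant.
- Second, we prove that $\Omega((LF_0)^{3/2}/\epsilon^3)$ samples are needed even when all the random functions vanish at a common point. Without convexity, zero minimal risk does not improve the exponent.

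## 2 Related Work

### 2.1 Stochastic Approximation (SA)

For smooth convex problems, Srebro et al. (2010) proved an $O(1/T+\sqrt{F_*/T})$ risk bound, and Zhang and Zhou (2019) obtained faster rates under strong convexity. Recent work treats high-probability bounds (Galli et al., 2026), the last iterate (Schliserman and Koren, 2026), and instance optimality (Jiang and Pananjady, 2026).

For non-convex problems, stochastic gradient descent finds an $\epsilon$-stationary point with $O(1/\epsilon^4)$ samples (Ghadimi and Lan, 2013). Recursive gradient estimates (Nguyen et al., 2017) and related techniques reduce this to $1/\epsilon^3$, in some cases up to logarithms (Fang et al., 2018; Zhou et al., 2018; Cutkosky and Orabona, 2019). The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) hide a random rotation from an algorithm that makes local queries. They do not apply when the sampled functions can be inspected everywhere.

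### 2.2 Sample Average Approximation (SAA) and Data Reuse

Uniform convergence of gradients shows that $\widetilde O(d/\epsilon^2)$ samples suffice under regularity conditions (Mei et al., 2018). Dimension-free bounds are available for generalized linear models (Foster et al., 2018). Foster et al. (2019) studied the model in which entire functions are revealed, and showed that $\widetilde\Theta(1/\epsilon^2)$ samples are necessary and sufficient in the convex case.

Our lower bound borrows the idea of *fingerprinting*: an accurate estimate of a high-dimensional mean is correlated with the samples that produced it (Dwork et al., 2015; Attias et al., 2024). Hardt and Ullman (2014) and Steinke and Ullman (2015) used this idea to limit data reuse against an interactive adversary. Here there is no interaction. The adversary must be written in advance into smooth functions that the estimator can read in full.

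Encoding a search problem in a continuous landscape is familiar from complexity theory (Hubáček and Yogev, 2017; Fearnley et al., 2021). Our encoding also uses tensor powers and tight frames, as in quantum state tomography.

## 3 Our Results

We state the assumptions first, followed by the general result and the result for zero risk.

### 3.1 Assumptions

**Assumption 1.** Almost surely, $f\ge0$.

**Assumption 2.** Almost surely, $\|\nabla f(\mathbf w)-\nabla f(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$ for all $\mathbf w,\mathbf w'\in\mathbb R^d$.

**Assumption 3.** $F(0)\le F_0$ and $F(0)-F_*\le\Delta$, where $F_*=\inf F$ and $0<\Delta\le F_0$.

An *estimator* is any measurable, possibly randomized, map from $T$ sampled functions to a point $\widehat{\mathbf w}$. Let $T_*(\epsilon)$ be the smallest $T$ with the following property: in every finite dimension, some estimator returns an $\epsilon$-stationary point with probability at least $2/3$ for every $\mathbb P$ satisfying Assumptions 1–3.

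**Remark 1.**

- Assumptions 1 and 2 are the first two assumptions of Zhang and Zhou (2019), with domain $\mathbb R^d$.
- They imply the self-bounding property $\|\nabla f(\mathbf w)\|^2\le2Lf(\mathbf w)$. Hence $LF_0$ plays the role of the gradient variance.
- The condition $\Delta\le F_0$ loses nothing, because $F_*\ge0$.

### 3.2 A General Result

#### 3.2.1 The Optimal Sample Complexity

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\epsilon\le c\Delta\sqrt{L/F_0}$. There is a finite dimension $d$ in which, for every estimator using*
$$T\le c\,\frac{L^{3/2}F_0^{1/2}\Delta}{\epsilon^3}$$
*samples, some distribution satisfying Assumptions 1–3 gives*
$$\Pr\big[\|\nabla F(\widehat{\mathbf w})\|\le\epsilon\big]\le\frac1{10}.$$
*This distribution has finite support, and every function in its support is $\sqrt{LF_0}$-Lipschitz.*

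The bound is attained by the recursive gradient method of Nguyen et al. (2017) and Fang et al. (2018). We include a short analysis because our assumptions do not bound the variance uniformly.

> **Algorithm 1: Recursive gradient method**
>
> **Input:** integers $b$ and $K$. Set $\eta=1/(2L\sqrt b)$ and $\mathbf w_1^1=0$.
>
> For $k=1,\dots,K$:
>
> 1. Let $\mathbf v_1$ be the average gradient of $b$ fresh samples at $\mathbf w_1^k$.
> 2. For $t=1,\dots,b$, set $\mathbf w_{t+1}^k=\mathbf w_t^k-\eta\mathbf v_t$. If $t<b$, draw a fresh $f$ and set $\mathbf v_{t+1}=\mathbf v_t+\nabla f(\mathbf w_{t+1}^k)-\nabla f(\mathbf w_t^k)$.
> 3. Set $\mathbf w_1^{k+1}=\mathbf w_{b+1}^k$.
>
> **Return** $\widehat{\mathbf w}=\mathbf w_t^k$ for a uniformly random $(k,t)\in[K]\times[b]$.

**Theorem 2.** *Set $b=\lceil30LF_0/\epsilon^2\rceil$ and $K=\lceil\sqrt b\,\Delta/F_0\rceil$. Under Assumptions 1–3, Algorithm 1 uses at most $2Kb$ samples and satisfies $\mathrm E\|\nabla F(\widehat{\mathbf w})\|^2\le\epsilon^2/3$.*

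**Corollary 3.** *For all $0<\epsilon\le\sqrt{L\Delta/8}$,*
$$T_*(\epsilon)=\Theta\left(\frac{LF_0}{\epsilon^2}+\frac{L^{3/2}F_0^{1/2}\Delta}{\epsilon^3}\right).$$

**Remark 2.** Equivalently, for large $T$, the best dimension-free guarantee on $\|\nabla F(\widehat{\mathbf w})\|^2$ has order
$$\frac{LF_0}{T}+\frac{L(F_0\Delta^2)^{1/3}}{T^{2/3}}.$$

#### 3.2.2 Comparisons with Previous Results

The literature usually assumes that the gradient variance is at most $\sigma^2$. Setting $F_0=\sigma^2/L$ in Theorem 1 gives $\Omega(\Delta L\sigma/\epsilon^3)$ samples whenever $L\Delta\le\sigma^2$ and $\epsilon\le cL\Delta/\sigma$. This matches the upper bound of Fang et al. (2018). In this range, it strengthens the lower bound of Arjevani et al. (2023) in three ways.

- It counts samples, and each sample may be examined without limit.
- Every sampled function is $L$-smooth, whereas their result is for mean-squared smoothness.
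- The gradients are bounded almost surely.

For convex problems, the sample complexity is $\widetilde\Theta(\sigma^2/\epsilon^2)$ (Foster et al., 2019). Non-convexity therefore has a polynomial statistical cost, separate from its computational cost.

### 3.3 A Special Result for Zero Risk

#### 3.3.1 The Lower Bound under Interpolation

**Theorem 4.** *When $\Delta=F_0$, Theorem 1 remains true if all functions in the support of $\mathbb P$ are also required to vanish at a common point. Thus, for $\epsilon\le c\sqrt{LF_0}$, the sample complexity under the promise $F_*=0$ is $\Theta((LF_0)^{3/2}/\epsilon^3)$.*

#### 3.3.2 Comparisons with Previous Results

When $F_*=0$, risk bounds translate into gradient bounds through $\|\nabla F\|^2\le2LF$. Under Assumptions 1 and 2, the dependence of $\|\nabla F(\widehat{\mathbf w})\|^2$ on $T$ is as follows.

| Expected function | Rate | Reference |
|---|---|---|
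| Strongly convex, condition number $\kappa$ | $2^{-\Omega(T/\kappa)}$ | Zhang and Zhou (2019) |
| Convex, minimizer of bounded norm | $O(1/T)$ | Srebro et al. (2010) |
| Non-convex | $\Theta(1/T^{2/3})$ | Theorems 2 and 4 |

## 4 Analysis

The lower bound has two parts. We first define a search problem on a tree, in which each level uses up about $1/\epsilon^2$ samples. We then encode about $1/\epsilon$ levels in a smooth function, all of whose approximate stationary points solve that problem.

Throughout, $C$ denotes an absolute constant whose value may change. All spaces are finite-dimensional and Euclidean, and derivatives are measured in operator norm.

### 4.1 Proof of Theorem 1

Let $B$ be an integer exceeding a sufficiently large absolute constant. Set
$$\rho=B^{-2},\qquad m=\rho^{-10}=B^{20},\qquad R=80,$$
and fix an integer $1\le J\le1/\rho$.

**The tree.** Let $\mathcal O$ be a finite set with labels $a(o)\in\mathbb R^{m+1}$ satisfying $\|a(o)\|\le R$. It is specified in Lemma 8. Let
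$$\mathcal G=\rho^2\mathbb Z\cap[-R,R],\qquad\mathcal C=\mathcal O\times\mathcal G.$$
A *node* is a sequence of at most $J$ elements of $\mathcal C$. The root is the empty sequence, and the leaves have length $J$.

At each non-leaf node $v$, independently draw a Haar-distributed orthonormal basis $u_v,\xi_{v,1},\dots,\xi_{v,m}$ of $\mathbb R^{m+1}$. Set
$$z_{v,i}=u_v+\xi_{v,i}/\rho,\qquad i\in[m].$$
The child $(v,o,r)$ represents the claim that $\langle a(o),u_v\rangle\approx r$. Each index $i$ tests this claim with its own vector $z_{v,i}$. Define the accepting sets and the values of nodes by
$$U_{\rm root}=[m],\qquad U_{(v,o,r)}=\big\{i\in U_v:\ |\langle a(o),z_{v,i}\rangle-r|\le2\rho^2\big\},$$
$$V({\rm root})=J,\qquad V(v,o,r)=V(v)+r-3/4.$$
Then $|V(v)|\le82J$. Write $\omega_v=|U_v|/m$.

The *record* of index $i$ consists of the vectors $z_{v,i}$ for which $i\in U_v$. Thus, after rejecting a claim, an index holds no information about the subtree below it.

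Bessel's inequality gives, whenever $\|a\|\le R$,
$$\#\{i:\ |\langle a,\xi_{v,i}\rangle|>\rho^3\}\le R^2\rho^4m.\tag{1}$$

Call a collection of nonnegative weights $(\lambda_v)$ on the leaves a *solution* if
$$\sum_v\lambda_v\le1\qquad\text{and}\qquad\sum_v\lambda_v\,\omega_v\,V(v)>3J/4.$$

**Lemma 5.** *Suppose $T\le J/(16R\rho)^2$. A procedure that sees $T$ independent uniform indices and their records outputs a solution with probability at most $C\rho^4$. The probability includes the choice of the bases.*

**Lemma 6.** *There are absolute constants $c_0,C_0>0$ with the following property. For each $B$ and $J$, there are a finite dimension $d$, a continuous map $\mathbf w\mapsto\lambda(\mathbf w)$ that does not depend on the bases, and functions $f^{(1)},\dots,f^{(m)}$ on $\mathbb R^d$, with $f^{(i)}$ determined by the record of $i$. For every choice of the bases, these functions and their average $F$ satisfy:*

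1. *Each $f^{(i)}$ is nonnegative, $C_0$-Lipschitz and $C_0$-smooth, and $f^{(i)}(0)\le C_0$.*
2. *$F(0)-F_*\le C_0\rho J$.*
3. *If $\|\nabla F(\mathbf w)\|\le c_0\rho$, then $\lambda(\mathbf w)$ is a solution.*
4. *Write $\mathbf w=(t,Y)\in\mathbb R\times\mathbb R^{d-1}$. Then $f^{(i)}\le C_0(1+\|Y\|)$, and $\langle\nabla_YF,Y/\|Y\|\rangle\ge1$ whenever $\|Y\|\ge C_0$.*

To prove Theorem 1, let $B$ be the largest integer with $(c_0/C_0)\rho\sqrt{LF_0}\ge\epsilon$, so that $\rho\le C\epsilon/\sqrt{LF_0}$. Let $J=\lfloor\Delta/(\rho F_0)\rfloor$. If $c$ is small enough, then $B$ is sufficiently large and $1\le J\le1/\rho$.

Take $\mathbb P$ to be uniform over the functions
$$\mathbf w\mapsto\frac{F_0}{C_0}\,f^{(i)}\Big(\mathbf w\sqrt{L/F_0}\Big),\qquad i\in[m].$$
By Lemma 6, Assumptions 1–3 and the Lipschitz bound hold, and every $\epsilon$-stationary point yields a solution. For small enough $c$,
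$$\frac{J}{(16R\rho)^2}\ge\frac{\Delta}{2(16R)^2F_0\rho^3}\ge c\,\frac{L^{3/2}F_0^{1/2}\Delta}{\epsilon^3}.$$
Lemma 5 therefore bounds the success probability, averaged over the bases, by $C\rho^4\le1/10$. Some fixed choice of the bases satisfies the same bound. ∎

### 4.2 Proof of Lemma 5

Let $S$ be the set of sampled indices. Note that $|S|\le T\le\rho^{-3}$. We may assume that the output weights are nonnegative and sum to at most one. Draw a leaf $\hat v$ with probabilities $\lambda_v$, assigning any remaining probability to a fixed leaf.

Let $v_0,\dots,v_J=\hat v$ be the path from the root. Let $a_j$ and $r_j$ be the label and the claim on the edge from $v_{j-1}$ to $v_j$.

**A direction that the procedure cannot see.** For each non-leaf node $v$, define
$$h_v=u_v-\rho\sum_{i\in S\cap U_v}\xi_{v,i}.$$
This vector is orthogonal to $z_{v,i}$ for every $i\in S\cap U_v$, and $\|h_v\|^2=1+\rho^2|S\cap U_v|$.

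Fix $v$. Condition on the sampled indices, all auxiliary randomness, and the bases at all other nodes. These determine $U_v$. Condition further on $\{z_{v,i}:i\in S\cap U_v\}$. Now every observed record is determined, and hence so is $\hat v$.

By rotation invariance, the conditional direction of $h_v$ is uniform in the orthogonal complement of these $z_{v,i}$. That space has dimension at least $m+1-T$. Applying this on each event $\{v_{j-1}=v\}$ and summing over $v$ gives
$$\mathrm E\langle a_j,h_{v_{j-1}}\rangle^2\le\frac{R^2(1+\rho^2T)}{m+1-T}\le4R^2\rho^9.\tag{2}$$

**Large accepted claims use up samples.** Suppose $\omega_{\hat v}>R^2\rho^4$. Fix $j$, and abbreviate
$$\beta=\langle a_j,u_{v_{j-1}}\rangle,\qquad c_i=\langle a_j,\xi_{v_{j-1},i}\rangle.$$
Every $i\in U_{v_j}$ satisfies $|\beta+c_i/\rho-r_j|\le2\rho^2$. By (1), at least one such index has $|c_i|\le\rho^3$. Therefore
$$|\beta-r_j|\le3\rho^2,\qquad\text{and}\qquad|c_i|\le5\rho^3\ \text{ for all }i\in U_{v_j}.$$

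Let $n_j=|S\cap(U_{v_{j-1}}\setminus U_{v_j})|$ be the number of sampled indices lost on this edge. Since $\sum_ic_i^2\le R^2$,
$$\beta=\rho\sum_{i\in S\cap U_{v_{j-1}}}c_i+\langle a_j,h_{v_{j-1}}\rangle\le5\rho^4T+\rho R\sqrt{n_j}+|\langle a_j,h_{v_{j-1}}\rangle|.$$
An index is lost at most once, so $\sum_jn_j\le T$. By the Cauchy–Schwarz inequality,
$$\sum_jr_j\le8\rho J+\rho R\sqrt{JT}+\sum_j|\langle a_j,h_{v_{j-1}}\rangle|\le\frac J8+\sum_j|\langle a_j,h_{v_{j-1}}\rangle|.$$

We have $V(\hat v)=J/4+\sum_jr_j$. Hence, if $V(\hat v)>J/2$ and $\omega_{\hat v}>R^2\rho^4$, the last sum above exceeds $J/8$. By (2) and Markov's inequality, this has probability at most $16R\rho^{9/2}$. It follows that
$$Z=\sum_v\lambda_v\,\omega_v\,\mathbf 1[V(v)>J/2]\qquad\text{satisfies}\qquad\mathrm EZ\le C\rho^4.$$
Finally, $\sum_v\lambda_v\omega_vV(v)\le J/2+82JZ$, so a solution requires $Z>1/328$. Markov's inequality completes the proof. ∎

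### 4.3 Proof of Lemma 6

The coordinate $t$ is a clock, and $Y$ is divided into blocks called *registers*. As the clock advances, the function carries a distribution over nodes down the tree. The distribution is stored in the squared coordinates of a unit vector, so the discontinuous acceptance tests become coefficients of a quadratic form.

The function is periodic in $t$. At every point, either some register has a noticeable gradient or the function decreases with $t$. The only exception occurs at the end of a period, when the final distribution is a solution.

#### Building blocks

Fix a smooth nonincreasing $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. On any Euclidean space, define
$$Q(y)=\int_0^{\|y\|}\zeta(s)\,s\,ds,\qquad W(y)=\tfrac12\|y\|^2-Q(y),$$
$$H(y)=\zeta(\|y\|/R_0)\,y,\qquad\Gamma(y)=\frac{2y+(1-\|y\|^2)\,e_*}{1+\|y\|^2}.$$
Here $e_*$ is an additional unit vector orthogonal to the space. The absolute constant $R_0\ge2$ is chosen so that $\|D^2H\|\le1/2$.

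The function $W$ is convex, nonnegative and zero on the unit ball, and $0\le Q\le2$. The map $\Gamma$ takes values in the unit sphere and fixes every unit vector $y$. For $r>0$, put $W_r(y)=r^2W(y/r)$, and put $W_0(y)=\frac12\|y\|^2$.

Call a function *$K$-regular* if its absolute value, its gradient norm, and the Lipschitz constant of its gradient are all at most $K$. Call a $C^2$ function $b(y,y')$ *$K$-tame* if
$$\|D_y^kD_{y'}^lb\|\le K(1+\|y\|)^{-k}(1+\|y'\|)^{-l},\qquad k+l\le2.$$
The maps $Q$, $H$ and $\Gamma$ satisfy the one-variable form of these bounds with an absolute constant.

**Lemma 7.** *Let $(b_v)$ be a finite family of $K$-tame functions, and set*
$$\beta(x,y,y')=\sum_vx_v^2\,b_v(y_v/x_v,\,y'_v/x_v),$$
*where terms with $x_v=0$ are zero. Then $\beta$ has a $CK$-Lipschitz gradient, $|\beta|\le K\|x\|^2$, and $\|\nabla\beta\|\le CK\|x\|$. In particular, $\beta(\Gamma(X),y,y')$ is $CK$-regular.*

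Next, let $\mathcal E$ be the orthogonal sum of $\mathbb R^{m+1}$ and the span of further orthonormal vectors $e_0,e'_0,\dots,e'_{20}$. For $z\in\mathbb R^{m+1}$, define an operator on $\mathcal E^{\otimes n}$ by
$$O_n(z)=\frac1n\sum_{\alpha=1}^n\big(e_0z^\top+ze_0^\top\big)^{(\alpha)},$$
where the superscript indicates the tensor factor acted on. Note that $\|O_n(z)\|\le\|z\|$.

**Lemma 8.** *There are a finite set $\mathcal O$, vectors $\varphi_o\in\mathcal E^{\otimes m}$ with $\sum_o\varphi_o\varphi_o^\top=I$, and labels $a(o)$ of norm at most $R$, such that for all unit vectors $p\in\mathcal E^{\otimes m}$ and $u\in\mathbb R^{m+1}$,*
$$\sum_o\langle p,\varphi_o\rangle^2\,\langle a(o),u\rangle\ge\langle p,O_m(u)p\rangle-\frac18.$$

#### One step

A *checkpoint* consists of a set of open registers and a function $\mathcal V$ of those registers, called its value. Its potential is
$$\Phi(Y)=\sum_{y\text{ closed}}W_0(y)+\sum_{y\text{ open}}W_{2R_0}(y)-\gamma\rho\,\mathcal V,\tag{3}$$
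where $\gamma\in(0,1)$ is a small absolute constant.

A *step* opens a register $y=(y_v)_v$, changes the value to $\mathcal V^+$, and closes at most two registers on which $\mathcal V^+$ does not depend. It uses a unit vector $x=(x_v)_v$, constant weights $\mu_v\in[0,1]$, and targets $\psi_v$. Both $x$ and the targets are functions of the previously open registers. Define
$$P_\tau(y;\mu,\psi)=(1-\mu)W(y)+\mu\Big(\tfrac12\|y\|^2-\tau\langle\psi,H(y)\rangle+\tfrac12\tau^2\Big)$$
and $\mathcal P_\tau=\sum_vx_v^2P_\tau(y_v/x_v;\mu_v,\psi_v)$. A term with $x_v=0$ is read as $\frac12\|y_v\|^2$. Equivalently,
$$\mathcal P_\tau=\tfrac12\|y\|^2+\sum_vx_v^2\Big[-(1-\mu_v)Q(y_v/x_v)-\tau\langle\mu_v\psi_v,H(y_v/x_v)\rangle+\tfrac12\mu_v\tau^2\Big].\tag{4}$$

The step has five *phases*. Each is a function $\Phi(\tau,Y)$ with $\tau\in[0,1]$, and each starts where the previous one ends.

- **(a)** Interpolate the term $W_0(y)$ linearly to $\mathcal P_0$.
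- **(b)** Replace this term by $\mathcal P_\tau$.
- **(c)** Keep $\mathcal P_1$, and replace $\mathcal V$ by $(1-\tau)\mathcal V+\tau\mathcal V^+$.
- **(d)** Interpolate $\mathcal P_1$ linearly to $W_{2R_0}(y)$.
- **(e)** For each register being closed, replace $W_{2R_0}$ by $W_{2(1-\tau)R_0}$.

**Lemma 9.** *Suppose that the following conditions hold for all contents of the previously open registers.*

- *(A) $\|\psi_v\|=1$ whenever $x_v\ne0$.*
- *(B) $\mathcal V^+\ge\mathcal V-\rho$ at $y=(x_v\psi_v)_v$.*
- *(C) Either $\gamma\rho\mathcal V^+=\sum_vx_v^2h_v(y_v/x_v)$ with $\|\nabla h_v\|,\|\nabla^2h_v\|\le\mu_v/4$; or all $\mu_v=1$, and the gradient and Hessian of $\gamma\rho\mathcal V^+$ in $y$ have norm at most $1/4$.*

*Then $\mathcal P_\tau\ge0$, and in all five phases*
$$\partial_\tau\Phi\le C\|\nabla_Y\Phi\|+\rho^2.$$

#### The steps for one level

Define index sets
$$I_0=\{{\rm root}\},\qquad I_{j+1}=\big(I_j\times(\mathcal C\cup\{*\})\big)\cup\{*\}.$$
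Elements containing no $*$ are the nodes of depth $j$. The others are *void*. For a void $v$, set $U_v=\emptyset$ and $V(v)=0$, and let $u_v=z_{v,i}$ be a fixed unit vector. Write $\mathbf 1_{v,i}=\mathbf 1[i\in U_v]$.

At level $0$, no register is open and $x=1$. At level $j\ge1$, one register $X_j$ is open, and $x=\Gamma(X_j)\in\mathbb R^{I_j}$. The value for index $i$ is
$$\mathcal V_i=\sum_{v\in I_j}x_v^2\,\mathbf 1_{v,i}\,V(v).\tag{5}$$
We pass to level $j+1$ in 23 steps, each with its own new register $y^k=(y_v^k)_{v\in I_j}$. Write $p_v^k=\Gamma(y_v^k/x_v)$.

*Steps $k=0,\dots,20$: estimate $u_v$ and amplify the estimate.* Let $\mathcal E_k$ be the span of $\mathbb R^{m+1}$, $e_0$ and $e'_0,\dots,e'_{k-1}$. The block $y_v^k$ lies in $\mathcal E_k^{\otimes B^k}$, and the extra direction in $\Gamma$ is $(e'_k)^{\otimes B^k}$. The weights, targets and new value are
$$\mu_{v,i}=\rho\mathbf 1_{v,i},\qquad\psi_{v,i}=\begin{cases}(e_0+z_{v,i})/\sqrt2,&k=0,\\(p_v^{k-1})^{\otimes B},&k\ge1,\end{cases}$$
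$$\mathcal V_i^+=\sum_vx_v^2\,\mathbf 1_{v,i}\Big(V(v)-1+\big\langle p_v^k,O_{B^k}(z_{v,i})\,p_v^k\big\rangle\Big).$$
For $k\ge1$, the step closes $y^{k-1}$.

*Step 21: choose a label and a claim.* We first define a map $g$ from $\mathbb R$ to the unit sphere of $\mathbb R^{\mathcal G}$. Clip $\theta$ to $[-R,R]$, and write the result as $r+s\rho^2$, where $r,r+\rho^2\in\mathcal G$ and $s\in[0,1]$. Let $g(\theta)$ have entries $\cos(\pi s/2)$ and $\sin(\pi s/2)$ at these two grid points, and zeros elsewhere. The map $g$ is $(2/\rho^2)$-Lipschitz.

The block $y_v^{21}$ lies in $\mathbb R^{\mathcal C}$. Set
$$\mu_{v,i}=\mathbf 1_{v,i},\qquad(\psi_{v,i})_{(o,r)}=\langle p_v^{20},\varphi_o\rangle\;g\big(\langle a(o),z_{v,i}\rangle\big)_r,$$
$$\mathcal V_i^+=\sum_vx_v^2\sum_{c\in\mathcal C}(p_v^{21})_c^2\,\mathbf 1_{(v,c),i}\,V(v,c).$$
This step closes $y^{20}$.

*Step 22: move to the children.* The new register is $y^{22}=X_{j+1}$, with blocks in $\mathbb R^{\mathcal C\cup\{*\}}$. Set $\mu_{v,i}=1$ and $\psi_{v,i}=p_v^{21}$. The new value is (5) at level $j+1$. This step closes $y^{21}$ and, if $j\ge1$, also $X_j$.

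Let $\Phi_i$ denote any resulting phase for index $i$. It is determined by the record of $i$.

#### Regularity

We claim that $\Phi_i-\frac12\|Y\|^2$ is $C$-regular jointly in $(\tau,Y)$. At most three registers are involved in any phase, so there are only a bounded number of terms to check.

The value (5), multiplied by $\rho$, is a quadratic form in $\Gamma(X_j)$ of norm at most $82\rho J\le82$. The terms $W_r-\frac12\|\cdot\|^2$ are covered by Lemma 7 with the scalar $x=r$. All remaining terms have the form in Lemma 7, with coefficients polynomial in $\tau$. Their summands are $C$-tame for the following reasons.

- We have $\rho\|z_{v,i}\|\le2$ and $\rho|V(v)|\le82$.
- At unit vectors, the first two derivatives of $p\mapsto p^{\otimes B}$ have norm at most $B^2=1/\rho$. This map occurs with weight at most $\rho$.
- The target in Step 21 is a linear isometry applied to $p_v^{20}$.

#### The ideal phases

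Define the *ideal* version $\Phi$ of each phase by replacing every $\mathbf 1_{v,i}$ with $\omega_v$ and every $z_{v,i}$ with $u_v$. We verify the conditions of Lemma 9 for it.

Condition (A) holds by construction.

For (C), the relevant derivatives are at most $C\gamma\rho\omega_v$ in Steps 0–20, at most $C\gamma\rho J\omega_v$ in Step 21, and at most $C\gamma\rho J$ in Step 22. The corresponding weights are $\rho\omega_v$, $\omega_v$ and $1$. Since $\rho J\le1$, a small absolute $\gamma$ suffices.

For (B), recall that $\Gamma$ fixes unit vectors.

- In Step 0, the target satisfies $\langle\psi_v,O_1(u_v)\psi_v\rangle=1$, so the value is unchanged.
- In Steps 1–20, the value is unchanged because $\langle p^{\otimes B},O_{B^k}(u)p^{\otimes B}\rangle=\langle p,O_{B^{k-1}}(u)p\rangle$ for unit $p$.
- In Step 22, the vector $(x_v\psi_v)_v$ has unit norm, so the value is again unchanged.

In Step 21, every $(o,r)$ in the support of $\psi_v$ satisfies $|r-\langle a(o),u_v\rangle|\le\rho^2$. By (1), it also satisfies $0\le\omega_v-\omega_{(v,o,r)}\le R^2\rho^4$. Lemma 8 then gives
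$$\sum_c(\psi_v)_c^2\,\omega_{(v,c)}V(v,c)\ge\omega_v\Big(V(v)-\tfrac34+\langle p_v^{20},O_m(u_v)p_v^{20}\rangle-\tfrac18-\rho^2\Big)-82JR^2\rho^4.$$
Multiplying by $x_v^2$ and summing proves (B) for large $B$.

#### The average is close to the ideal

Let $\overline\Phi=\frac1m\sum_i\Phi_i$. By (4), each phase is affine in the weights, the weighted targets $\mu\psi$, and the values. Thus $\overline\Phi-\Phi$ has only two sources.

The first is $z_{v,i}-u_v$ in the target of Step 0 and in the values of Steps 0–20. It enters linearly, through a vector of norm
$$\Big\|\frac\rho m\sum_{i\in U_v}(z_{v,i}-u_v)\Big\|\le m^{-1/2}=\rho^5.$$
The second is the weighted target in Step 21. Its error is a linear map applied to $p_v^{20}$, with operator norm at most
$$\max_o\frac1m\sum_i\big\|g(\langle a(o),z_{v,i}\rangle)-g(\langle a(o),u_v\rangle)\big\|\le\frac{2R}{\rho^3\sqrt m}=2R\rho^2.$$
By Lemma 7, $\overline\Phi-\Phi$ is $C\rho^2$-regular. Lemma 9 therefore yields
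$$\partial_\tau\overline\Phi\le C\|\nabla_Y\overline\Phi\|+C\rho^2.\tag{6}$$

#### Closing the period

After $J$ levels, only $X_J$ is open. We add two more phases. The *reset* interpolates $\mathcal V_i$ linearly to the constant $3J/4$. The last phase closes $X_J$ as in (e), and so satisfies (6).

For each leaf $v$, define $\lambda_v(\mathbf w)=\Gamma(X_J)_v^2$. During the reset,
$$\partial_\tau\overline\Phi=\gamma\rho\Big(\sum_v\lambda_v\omega_vV(v)-\frac{3J}4\Big).$$
Thus (6) also holds during the reset, unless $\lambda(\mathbf w)$ is a solution.

There are $N=115J+2$ phases, which we denote by $\Phi_i^0,\dots,\Phi_i^{N-1}$. The first starts at $\frac12\|Y\|^2-\gamma\rho J$, and the last ends at $\frac12\|Y\|^2-\frac34\gamma\rho J$. Set
$$\epsilon_0=\frac{\gamma\rho J}{4N}\ge\frac{\gamma\rho}{468},\qquad\chi(s)=3s^2-2s^3,$$
and define
$$f^{(i)}(\ell+s,Y)=\Phi_i^\ell(\chi(s),Y)-\epsilon_0(\ell+s),\qquad\ell=0,\dots,N-1,\quad s\in[0,1].$$
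The values at $t=0$ and $t=N$ agree, and $\partial_tf^{(i)}=-\epsilon_0$ at every integer. Hence the periodic extension in $t$ is continuously differentiable. It equals $\frac12\|Y\|^2$ plus a $C$-regular function.

If $\lambda(\mathbf w)$ is not a solution, then (6) and $0\le\chi'\le3/2$ give
$$\partial_tF\le-\epsilon_0+C\|\nabla_YF\|+C\rho^2.$$
For large $B$, this forces $\|\nabla F\|>c_0\rho$ for an absolute constant $c_0\in(0,1)$. This is Property 3.

In the ideal phases, all terms $W_r$ and $\mathcal P_\tau$ are nonnegative, and all values are $O(J)$. Hence $\inf F\ge-C\rho J$. Since $F(0)=-\gamma\rho J$, Property 2 follows.

Finally, choose an absolute constant $R_1$ that exceeds the gradient bound of the regular part by at least one. For $\|Y\|\ge R_1$, replace $\frac12\|Y\|^2$ by $R_1\|Y\|-R_1^2/2$. In this region the radial derivative is at least one, so Properties 2 and 3 are preserved. Adding an absolute constant makes each function nonnegative. This gives Properties 1 and 4. ∎

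### 4.4 Proof of Lemma 7

Consider one term, and write $q=(y,y')/x$ for $x\ne0$. Its first derivatives in $x$ and in $(y,y')$ are
$$x\big(2b(q)-Db(q)[q]\big)\qquad\text{and}\qquad x\nabla b(q).$$
Its three second-derivative blocks are
$$2b-2Db[q]+D^2b[q,q],\qquad\nabla b-(\nabla^2b)q,\qquad\nabla^2b.$$
Tameness bounds the first derivatives by $CK|x|$ and the second derivatives by $CK$. The term itself is at most $Kx^2$ in absolute value. It is therefore differentiable with zero gradient on $\{x=0\}$, and its gradient is $CK$-Lipschitz everywhere.

Different terms use disjoint variables, so the stated bounds for the sum follow. The last assertion follows from the chain rule, because $\|\Gamma\|=1$ and $\Gamma$ has bounded first and second derivatives. ∎

### 4.5 Proof of Lemma 8

Let $D=m+1$, and let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^{m+1}$. In $\mathcal E$, take the vectors
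$$\varphi_{\ell,\pm}=\frac1{\sqrt2}\Big(\frac{e_0}{\sqrt D}\pm e_\ell\Big)\quad\text{with labels }\pm\sqrt D\,e_\ell,\qquad\ell\in[D],$$
together with $e'_0,\dots,e'_{20}$, each with label zero. Direct calculation gives
$$\sum\varphi\varphi^\top=I,\qquad\sum\langle{\rm label}(\varphi),z\rangle\,\varphi\varphi^\top=O_1(z).$$

Let $\mathcal O$ be the set of $m$-tuples of these vectors. Let $\varphi_o$ be the tensor product of the tuple, and let $\hat a(o)$ be its average label. Draw $o$ with probability $\langle p,\varphi_o\rangle^2$. Then $\mathrm E\langle\hat a,u\rangle=\langle p,O_m(u)p\rangle$. Separating equal and distinct tensor factors also gives
$$\mathrm E\|\hat a\|^2\le\frac Dm+\sum_{\ell=1}^D\|O_m(e_\ell)p\|^2.$$

Write $O_m(e_\ell)=A_\ell+A_\ell^\top$, where $A_\ell=\frac1m\sum_\alpha(e_0e_\ell^\top)^{(\alpha)}$. The operator $\sum_\ell e_\ell e_0^\top\otimes e_0e_\ell^\top$ is a partial isometry, since it sends $e_0\otimes e_\ell$ to $e_\ell\otimes e_0$. Expanding over pairs of factors therefore gives
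$$\Big\|\sum_\ell A_\ell^\top A_\ell\Big\|\le1,\qquad\Big\|\sum_\ell A_\ell A_\ell^\top\Big\|\le1+\frac Dm.$$
Hence $\mathrm E\|\hat a\|^2\le4+3D/m\le10$.

Set $a(o)=\hat a(o)$ if $\|\hat a(o)\|\le R$, and $a(o)=0$ otherwise. Then $\mathrm E\|a-\hat a\|\le10/R=1/8$. ∎

### 4.6 Proof of Lemma 9

For unit $\psi$, the function $P_\tau(\cdot;\mu,\psi)$ is $(\mu/2)$-strongly convex. Its value and gradient vanish at $\tau\psi$. Thus it is nonnegative, and
$$\|\nabla P_\tau(y)\|\ge\frac\mu2\|y-\tau\psi\|.\tag{7}$$

**Phase (a).** We have $\mathcal P_0\le\frac12\|y\|^2$, so $\partial_\tau\Phi\le0$.

**Phase (b).** Since $H$ is $C$-Lipschitz, (7) gives
$$\partial_\tau P_\tau(y)=\mu\langle\psi,H(\tau\psi)-H(y)\rangle\le C\|\nabla P_\tau(y)\|.$$
Only $\mathcal P_\tau$ depends on the new register, and $\nabla_{y_v}\Phi=x_v\nabla P_\tau(y_v/x_v)$ when $x_v\ne0$. Therefore
$$\partial_\tau\Phi\le C\sum_v|x_v|\,\|\nabla_{y_v}\Phi\|\le C\|\nabla_y\Phi\|.$$

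**Phase (c).** We use the following fact. Let $P$ be $(\mu/2)$-strongly convex with minimizer $y^*$, and let $\|\nabla h\|,\|\nabla^2h\|\le\mu/4$. Then, for all $\tau\in[0,1]$,
$$h(y)-h(y^*)\le\|\nabla(P+\tau h)(y)\|.\tag{8}$$
This is trivial when $\mu=0$. Otherwise, $P+\tau h$ is $(\mu/4)$-strongly convex, and we let $\bar y$ be its minimizer. For $\tau>0$, comparing the values at $\bar y$ and $y^*$ shows that $h(\bar y)\le h(y^*)$. For $\tau=0$, the two points coincide. In both cases,
$$h(y)-h(y^*)\le\frac\mu4\|y-\bar y\|\le\|\nabla(P+\tau h)(y)\|.$$

Now let $y^*=(x_v\psi_v)_v$. By (B),
$$\partial_\tau\Phi=\gamma\rho\big(\mathcal V-\mathcal V^+(y)\big)\le\gamma\rho\big(\mathcal V^+(y^*)-\mathcal V^+(y)\big)+\rho^2.$$
Under the first alternative in (C), apply (8) to each block with $h=-h_v$, and sum as in Phase (b). Under the second, apply it once with $P=\mathcal P_1$ and $h=-\gamma\rho\mathcal V^+$. Either way, $\partial_\tau\Phi\le\|\nabla_y\Phi\|+\rho^2$.

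**Phase (d).** We have $Q\le2$ and $\|H\|\le2R_0$. Also, $Q\ge1/2$ outside the unit ball. Using (4) and $R_0\ge2$,
$$\mathcal P_1\ge\big(\tfrac12\|y\|^2-2-2R_0\big)_+\ge\big(\tfrac12\|y\|^2-2R_0^2\big)_+\ge W_{2R_0}(y).$$
Hence $\partial_\tau\Phi\le0$.

**Phase (e).** For $r>0$ and $q=y/r$,
$$\partial_rW_r(y)=r\big(2W(q)-\langle q,\nabla W(q)\rangle\big),\qquad\nabla W_r(y)=r\nabla W(q).$$
If $\|q\|\le2$, convexity gives $0\le W(q)\le\langle q,\nabla W(q)\rangle\le2\|\nabla W(q)\|$. If $\|q\|\ge2$, then $|2W(q)-\langle q,\nabla W(q)\rangle|=2Q(q)\le4$ and $\|\nabla W(q)\|\ge2$. In both cases, $|\partial_rW_r|\le2\|\nabla W_r\|$. At $r=0$, the derivative in $r$ vanishes.

No other term depends on the registers being closed, so $\partial_\tau\Phi\le C\|\nabla_Y\Phi\|$. ∎

### 4.7 Proofs of Theorem 2 and Corollary 3

Fix an epoch and omit its superscript. Smoothness gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac\eta2\|\nabla F(\mathbf w_t)\|^2-\frac\eta2(1-\eta L)\|\mathbf v_t\|^2+\frac\eta2\|\mathbf v_t-\nabla F(\mathbf w_t)\|^2.$$
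The estimation error is a martingale. By self-bounding and smoothness,
$$\mathrm E\|\mathbf v_t-\nabla F(\mathbf w_t)\|^2\le\frac{2L\,\mathrm EF(\mathbf w_1)}b+\eta^2L^2\sum_{s<t}\mathrm E\|\mathbf v_s\|^2.$$
Since $b\eta^2L^2=1/4\le1-\eta L$, summing over the epoch yields
$$\mathrm EF(\mathbf w_{b+1})+\frac\eta2\sum_{t=1}^b\mathrm E\|\nabla F(\mathbf w_t)\|^2\le(1+\eta L)\,\mathrm EF(\mathbf w_1).$$
We have $K\le2\sqrt b$, so every epoch starts with expected risk at most $(1+\eta L)^KF_0\le eF_0$. Summing over the epochs,
$$\mathrm E\|\nabla F(\widehat{\mathbf w})\|^2\le\frac{4L\Delta}{K\sqrt b}+\frac{2eLF_0}b\le\frac{10LF_0}b\le\frac{\epsilon^2}3.$$
This proves Theorem 2. The upper bound in Corollary 3 follows from Markov's inequality and $Kb\le b+b^{3/2}\Delta/F_0$.

For the lower bound, take $d=1$ and $f(w)=\frac L2(w-\theta z)^2$, where $\theta=\sqrt{2F_0/L}$. Let $z\in\{\pm1\}$ have mean $p$ or $-p$, with $p=2\epsilon/(L\theta)\le1/2$. Then $F(0)=F_0$ and $F(0)-F_*=2\epsilon^2/L\le\Delta$.

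The two sets of $\epsilon$-stationary points are disjoint, so a successful estimator identifies the sign of the mean. By Pinsker's inequality, this needs $\Omega(1/p^2)=\Omega(LF_0/\epsilon^2)$ samples.

Theorem 1 supplies the second term when $\epsilon\le c\Delta\sqrt{L/F_0}$. For larger $\epsilon$, that term is $O(LF_0/\epsilon^2)$. ∎

### 4.8 Proof of Theorem 4

We multiply the functions of Lemma 6 by a random factor with a hidden common zero.

Let $M=100\cdot2^{\rho^{-3}}$, and add a variable $y\in\mathbb R^M$. Choose a hidden coordinate $\ell_*\in[M]$ uniformly. Each sample now includes, independently of its index $i$, a vector $b$ of $M+1$ bits. These are independent fair bits, except that $b_{\ell_*}=0$. Define
$$\phi_b(y)=\sum_\ell b_\ell\,\Gamma(y)_\ell^2,\qquad\tilde f(t,Y,y)=f^{(i)}(t,Y)\Big[1-\zeta(\|Y\|/C_0)\big(1-\phi_b(y)\big)\Big].$$
Every such function is nonnegative and vanishes at $(0,0,e_{\ell_*})$. By Properties 1 and 4, the product $f^{(i)}\zeta(\|Y\|/C_0)$ is $C$-regular. So is $\phi_b$. Hence $\tilde f$ is $C$-Lipschitz and $C$-smooth, and $\tilde f(0)\le C_0$.

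Put $\phi(y)=\mathrm E\phi_b(y)=\frac12(1-\Gamma(y)_{\ell_*}^2)$. The expected function is
$$\widetilde F=F\cdot\big[1-\zeta(\|Y\|/C_0)(1-\phi(y))\big].$$
If $\|Y\|\le C_0$, then $\nabla_{(t,Y)}\widetilde F=\phi(y)\nabla F$. If $\|Y\|\ge C_0$, the radial derivative in $Y$ is at least $\phi(y)$, by Property 4 and the facts that $F\ge0$ and $\zeta'\le0$. Thus a point with $\phi(y)\ge1/4$ and $\|\nabla\widetilde F\|\le c_0\rho/4$ yields a solution. The bits are independent of the records, so Lemma 5 bounds the probability of finding such a point by $C\rho^4$.

It remains to bound the probability that the output $\hat y$ has $\phi(\hat y)<1/4$. Given all the sampled bits, $\ell_*$ is uniform over the coordinates in $[M]$ at which every sample is zero. Their number is distributed as $1+Z$, where $Z\sim\mathrm{Bin}(M-1,2^{-T})$. Since $T\le\rho^{-3}$,
$$\mathrm E\,\Gamma(\hat y)_{\ell_*}^2\le\mathrm E\frac1{1+Z}\le\frac{2^T}M\le\frac1{100}.$$
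Therefore $\Pr[\phi(\hat y)<1/4]\le1/50$, and the total success probability is at most $1/10$.

Rescaling as in Section 4.1, with $\Delta=F_0$ and adjusted constants, proves the lower bound. Theorem 2 gives the upper bound. ∎

## 5 Conclusion and Future Work

We determined the dimension-free sample complexity of finding stationary points for smooth, nonnegative losses. The squared gradient norm cannot decrease faster than $1/T^{2/3}$ in the worst case, whatever the estimator and even when the minimal risk is zero. One-pass SA attains this rate, so data reuse can improve the worst case by at most a constant factor.

The construction has three limitations.

- Its dimension is exponential in a polynomial of $1/\epsilon$. The sample complexity in polynomial dimension remains to be determined.
- It is periodic in one coordinate, so it does not cover compact domains or coercive objectives.
- If the problem is parameterized by a variance bound $\sigma^2$ rather than by $F_0$, and $L\Delta\gg\sigma^2$, it gives $\Omega(\sigma^3/\epsilon^3)$. This has the optimal dependence on $\epsilon$, but the dependence on $L\Delta$ in that range is open.

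## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.

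D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

L. Galli, D. A. Parletta, and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

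S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

L. Zhang, T. Yang, and R. Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. *COLT*, 2017.

L. Zhang and Z.-H. Zhou. Stochastic approximation of smooth and strongly convex functions: Beyond the $O(1/T)$ convergence rate. *COLT*, 2019.

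D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
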